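# Counting corners: an elementary analysis of error-free selective sampling

Claude

*Autonomous unpublished manuscript*

A decision-maker who cannot afford mistakes must consult an expert whenever earlier advice leaves the current case open. Banerjee, Halpern, and Peters showed that, for homogeneous linear separators and Gaussian instances in $d$ dimensions, this policy makes $\Theta(d^{3/2}\log T)$ requests in expectation over $T$ rounds. Their proof rests on an exact formula for the face numbers of a random cone and on the asymptotics of that formula. We give a short, self-contained proof that needs neither. Counting the corners of a hyperplane arrangement shows that the set of consistent hypotheses has small radius but not too small a volume, and an induction on the dimension turns volume into width. The argument also determines the expected cost, up to absolute constants, at every horizon.

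Additional Key Words and Phrases: Selective sampling, CAL algorithm, version space, Gaussian width.

## 1 INTRODUCTION

How often does a careful agent have to ask for help? Here is an example.

**Vignette 1.** *Mina screens expense claims. Her supervisor approves a claim when a certain weighted sum of its $d$ features is nonnegative, but Mina does not know the weights. If all the weightings that fit the earlier rulings give the same verdict on a new claim, she decides it herself. Otherwise she takes it to her supervisor.*

Mina is running the *CAL algorithm* of Cohn, Atlas, and Ladner [6]. The main theorem of Banerjee, Halpern, and Peters [3, Theorem 3] says that on $T$ Gaussian claims she asks $\Theta(d^{3/2}\log T)$ times in expectation. In their proof, the exponent $3/2$ comes out of the asymptotics of an explicit array of numbers.

We obtain the exponent directly. After $n$ rounds, the weight vectors that fit the data typically lie within an angle $O(d/n)$ of the true one. They also fill as much of the sphere as a cap of radius $\Omega(d/n)$. A random hyperplane through the origin cuts a small cap of radius $\rho$ with probability of order $\sqrt d\,\rho$. This suggests that the next request has probability of order $\sqrt d\cdot d/n$, and three short lemmas make the suggestion rigorous.

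### 1.1 The model

For $w\in\mathbb R^d$, let $h_w(x)=1$ if $w\cdot x\ge0$ and $h_w(x)=-1$ otherwise. The hypothesis class is $\mathcal H=\{h_w\mid w\neq0\}$, and one of its members $h_{w^*}$ is the *target*. Instances $X_1,X_2,\dots$ are drawn independently from $N(0,\Sigma)$ and have labels $Y_t=h_{w^*}(X_t)$. In round $t$, the moderator sees $X_t$ and either predicts $Y_t$ or asks for it. The *cost* $C_T$ counts the mistakes and requests in the first $T$ rounds.

## 2 RESULTS

The moderator $A_{CAL}$ asks for $Y_t$ exactly when two hypotheses consistent with $(X_1,Y_1),\dots,(X_{t-1},Y_{t-1})$ disagree on $X_t$. Otherwise it predicts their common value, which is correct. So it knows all past labels and pays only for requests. If $p_n$ is the probability that it asks in round $n+1$, then

$$\mathbb E\,C_T=\sum_{n=0}^{T-1}p_n. \tag{1}$$

Because the set of consistent hypotheses can only shrink, $p_n$ is nonincreasing.

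### 2.1 Bounds on Cost

We write $a\asymp b$ if $a/b$ lies between two positive absolute constants.

**Proposition 1.** *If $d\ge2$ and $\Sigma=I$, then $p_n\asymp\min\{1,d^{3/2}/n\}$ for every target and every $n\ge1$.*

Summing over the rounds gives the theorem of [3], in a form that covers all horizons.

**Theorem 1.** *Let $d\ge2$ and let $\Sigma$ be invertible (and possibly unknown). For every target and every $T\ge1$, the cost of $A_{CAL}$ satisfies*

$$\mathbb E\,C_T\asymp d^{3/2}\log\bigl(1+T/d^{3/2}\bigr).$$

*In particular, $\mathbb E\,C_T\asymp d^{3/2}\log T$ for all $T\ge d^2$. If $\Sigma$ is singular, of rank $r\ge2$, and $\Sigma w^*\ne0$, the same holds with $r$ in place of $d$.*

The qualifications here are implicit in [3] and cannot be avoided. The form $d^{3/2}\log T$ requires a long horizon, because $C_T\le T$. A Gaussian of rank $r$ poses an $r$-dimensional problem. If $r\le1$ or $\Sigma w^*=0$, the requests stop once the instances positively span the range of $\Sigma$, so the expected cost is bounded in $T$.

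Both results are proved in Section 5.

## 3 RELATED WORK

The only earlier proof of the two-sided bound that we know is the one in [3]. It expresses the cost through the expected number of edges of the cone spanned by random points in a half-sphere, an object introduced by Bárány, Hug, Reitzner, and Schneider [4]. It then quotes two results of Kabluchko. The first is an exact formula for the limit of this expectation as the number of points grows [8]. The second says that the limit is asymptotic to $\sqrt{2\pi/3}\,d^{3/2}$. It is cited in [3] as private correspondence, and is proved in [9] from a contour integral representation, using the saddle point method and Hankel's formula. From [3] we keep only two normalizations: making the covariance the identity, and multiplying each instance by its label.

The upper bound alone can also be assembled from results in learning theory. Long [12] and Balcan and Long [2] give sample bounds under which consistent separators have error $O(d/n)$, and Hanneke [7] shows that the disagreement coefficient is of order $\sqrt d$. Our upper bound has this shape, with Lemma 1 replacing the sample bounds. That lemma adapts an idea of Baccelli and O'Reilly [1, Theorem 3.1], who bound the radius of a Poisson zero cell by counting its distant vertices. The sum over small subsets of the sample also recalls the compression argument of Littlestone and Warmuth [10]. Wiener, Hanneke, and El-Yaniv [15] use compression to characterize the cost of CAL for general classes, up to logarithmic factors.

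The lower bound combines two classical ideas. Lemma 2 uses the fact that a sample admits few labelings, as in Long's lower bound for PAC learning [11]. Lemma 3 is a weak form of Urysohn's inequality. For convex sets it is a case of an inequality of Chevet [5] and McMullen [14], usually derived from the Alexandrov–Fenchel inequality (see [13, Section 1.7]). We prove it by treating one coordinate at a time, in the manner of the standard proof of the Rademacher contraction lemma. Our contribution is to combine these ideas into an elementary proof of both bounds.

## 4 DISCUSSION

The proof below quotes none of the results just described. Apart from basic probability and calculus, it uses only the fact that a polyhedral cone containing no line is generated by its extreme rays.

It also works at finite $n$ and $d$. The argument of [3] sends first the time and then the dimension to infinity, so it does not say when the logarithmic regime begins. Theorem 1 shows that $A_{CAL}$ asks about a constant fraction of the first $d^{3/2}$ instances, and that its cost grows logarithmically from then on.

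The exact approach does give more in one respect: it identifies the leading constant $\sqrt{2\pi/3}$. That constant is not part of the theorem, and our method does not recover it. We have chosen our constants to keep the arithmetic easy.

## 5 PROOFS

Until the proof of Theorem 1, let $\Sigma=I$. By rotation invariance we may take $w^*=(1,0,\dots,0)$. Put $m=d-1$. We write $\gamma$ for the standard Gaussian measure on $\mathbb R^d$, and $g\in\mathbb R$ and $G\in\mathbb R^m$ for independent standard Gaussians.

### 5.1 Cells and Corners

Fix $n\ge2m$, so that $n\ge d$. Almost surely, any $d$ instances are linearly independent and no instance is orthogonal to $w^*$. The hyperplanes $X_1^\perp,\dots,X_n^\perp$ cut $\mathbb R^d$ into closed full-dimensional cones, which we call *cells*. The target lies in the interior of the cell

$$V=\{w\mid Y_iX_i\cdot w\ge0\text{ for all } i\le n\}.$$

Every consistent weight vector lies in $V$, and every interior point of $V$ is consistent.

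A *corner* is a unit vector orthogonal to $m$ of the instances $X_1,\dots,X_n$. There are $2\binom nm$ corners. No cell contains a line, so each cell is generated by its extreme rays, and hence by the corners in it. Let $\rho$ be the largest angle between $w^*$ and a corner in $V$.

**Lemma 1.** $\mathbb E\,\rho\le32m/n$.

*Proof.* Fix $m$ of the indices, and use a fair coin to pick one of the two corners $U$ orthogonal to these instances. By rotation invariance, $U$ is uniform on the sphere. So its angle $\theta$ with $w^*$ has density

$$\frac{\sin^{m-1}\theta}{\int_0^\pi\sin^{m-1}\phi\,d\phi}\le\frac m2\,\theta^{m-1}$$

on $[0,\pi]$. The inequality holds because the denominator is at least $\int_0^\pi\sin^{m-1}\phi\,|\cos\phi|\,d\phi=2/m$.

Given $U$, each of the other $n-m\ge n/2$ hyperplanes independently separates $U$ from $w^*$ with probability $\theta/\pi$. Setting $s=n/(4\pi)$, we get

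$$\Pr(U\in V\mid U)=(1-\theta/\pi)^{n-m}\le e^{-2s\theta}.$$

Now bound the maximum over the corners in $V$ by the sum over them:

$$\mathbb E\,e^{s\rho}\le2\binom nm\mathbb E\bigl[e^{s\theta}\mathbb 1_{U\in V}\bigr]\le\binom nm\,m\int_0^\infty\theta^{m-1}e^{-s\theta}\,d\theta=\binom nm\frac{m!}{s^m}\le(4\pi)^m.$$

By Jensen's inequality, $\mathbb E\,\rho\le m\log(4\pi)/s\le32m/n$. □

The same corners show that $V$ is not too small.

**Lemma 2.** *With probability at least $1/2$, we have $\gamma(V)\ge\dfrac{m!}{4(2n)^m}$.*

*Proof.* A cell is determined by its side of each of the $n$ hyperplanes. Containing a given corner fixes $n-m$ of these sides, so a corner lies in at most $2^m$ cells. Every cell contains a corner, so the number of cells is at most $2^m\cdot2\binom nm\le N:=2(2n)^m/m!$. The cells of measure less than $1/(2N)$ therefore have total measure at most $1/2$.

By rotation invariance, the law of $\gamma(V)$ is the same for every target. So it is unchanged if the target is drawn from $\gamma$, independently of the instances. Such a target falls in one of the small cells with probability at most $1/2$. □

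### 5.2 From Volume to Width

The *Gaussian width* of a nonempty compact set $K\subset\mathbb R^m$ is $\omega(K)=\mathbb E\max_{v\in K}G\cdot v$. It is nonnegative, since each $G\cdot v$ has mean zero.

**Lemma 3.** *For every $m\ge1$ and every such $K$, we have $\operatorname{vol}(K)\le\bigl(\sqrt{2\pi}\,\omega(K)\bigr)^m/m!$.*

*Proof.* We use induction on $m$. For $m=1$, we have $\sqrt{2\pi}\,\omega(K)=\max K-\min K$, and the claim follows.

For $m>1$, consider the nonempty slices $K_t=\{y\in\mathbb R^{m-1}\mid(y,t)\in K\}$. Let $\mu=\mathbb E|g|=\sqrt{2/\pi}$, and put

$$a=\sup_t\,\bigl(\omega(K_t)+\mu t\bigr),\qquad b=\sup_t\,\bigl(\omega(K_t)-\mu t\bigr).$$

Restrict the maximum defining $\omega(K)$ to the slice at height $t$ when the last coordinate of $G$ is positive, and to the slice at height $t'$ when it is negative. This gives

$$\omega(K)\ge\tfrac12\bigl(\omega(K_t)+\mu t\bigr)+\tfrac12\bigl(\omega(K_{t'})-\mu t'\bigr),$$

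so $\omega(K)\ge(a+b)/2$. On the other hand, every nonempty slice satisfies

$$0\le\omega(K_t)\le\min\{a-\mu t,\;b+\mu t\}.$$

The graph of the right side is a tent with slopes $\pm\mu$ and height $(a+b)/2\le\omega(K)$. Apply the induction hypothesis to each slice and integrate along the two sides of the tent. Since $2/\mu=\sqrt{2\pi}$,

$$\operatorname{vol}(K)=\int\operatorname{vol}(K_t)\,dt\le\frac2\mu\int_0^{\omega(K)}\frac{(\sqrt{2\pi}\,z)^{m-1}}{(m-1)!}\,dz=\frac{(\sqrt{2\pi}\,\omega(K))^m}{m!}.\qquad\square$$

### 5.3 The Probability of Asking for Advice

*Proof of Proposition 1.* Put $\varepsilon=m^{3/2}/n$. Since $m\asymp d$, it suffices to show that $p_n\asymp\min\{1,\varepsilon\}$. Assume for now that $n\ge2m$, and let $q$ be the probability of a request in round $n+1$ given $X_1,\dots,X_n$. Thus $p_n=\mathbb E\,q$.

*Requests and width.* Let $Z=Y_{n+1}X_{n+1}$. This vector is independent of the past and is distributed as $(|g|,-G)$. Almost surely it is orthogonal to no corner. If $Z\cdot u>0$ for all corners $u\in V$, then all consistent hypotheses agree on $X_{n+1}$. If $Z\cdot u<0$ for some corner $u\in V$, then the interior points of $V$ near $u$ disagree with the target. So, almost surely, $A_{CAL}$ asks exactly in the second case.

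Suppose that $\rho\le1$. Then each corner in $V$ is a positive multiple of a point $(1,v)$ with $\|v\|\le\tan\rho\le2\rho$. Let $K\subset\mathbb R^m$ be the convex hull of these $v$. The cell $V$ is the cone over $\{1\}\times K$, and $0\in K$ because $w^*\in V$. Holding $K$ fixed, we have

$$q=\Pr(|g|<M),\qquad\text{where } M=\max_{v\in K}G\cdot v\in\bigl[0,\,2\rho\|G\|\bigr].$$

The density of $|g|$ is at most $1$ everywhere and at least $1/2$ on $[0,1/2]$. Hence $\frac12(x-x^2)\le\Pr(|g|<x)\le x$ for all $x\ge0$. Taking $x=M$ and averaging over $G$ gives

$$\tfrac12\bigl(\omega(K)-4m\rho^2\bigr)\le q\le2\sqrt m\,\rho. \tag{2}$$

*Upper bound.* The inequality $q\le2\sqrt m\,\rho$ is trivial when $\rho>1$, so it always holds. Lemma 1 now gives $p_n\le64\varepsilon$. This is also true for $n<2m$, since then $64\varepsilon>1$.

*Lower bound.* First let $n\ge n_0:=\lceil2^{22}m^{3/2}\rceil$. By Lemma 1 and Markov's inequality, $\rho\le128m/n$ with probability at least $3/4$. So with probability at least $1/4$, this bound and the bound of Lemma 2 both hold. Fix such an outcome. Then $\rho\le1$, and

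$$4m\rho^2\le2^{16}\varepsilon^2\le\varepsilon/64.$$

The density of $G$ is at most $(2\pi)^{-m/2}$. Also, $\mathbb E|g|^m\le\sqrt{1\cdot3\cdots(2m-1)}\le m^{m/2}$, by the Cauchy–Schwarz and AM–GM inequalities. With Lemma 3, these facts give

$$\frac{m!}{4(2n)^m}\le\gamma(V)=\Pr(g>0,\ G\in gK)\le\frac{\mathbb E|g|^m}{2}\cdot\frac{\operatorname{vol}(K)}{(2\pi)^{m/2}}\le\frac{m^{m/2}\,\omega(K)^m}{2\,m!}.$$

Take $m$th roots and use $m!\ge(m/e)^m$ to get

$$\omega(K)\ge\frac{m^{3/2}}{4e^2n}\ge\frac{\varepsilon}{32}.$$

By (2), $q\ge\varepsilon/128$ on an event of probability at least $1/4$. Hence $p_n\ge\varepsilon/512$ for $n\ge n_0$. For $n<n_0$, monotonicity gives $p_n\ge p_{n_0}\ge2^{-32}$. □

*Proof of Theorem 1.* Let $D=d^{3/2}$, and suppose first that $\Sigma=I$. Proposition 1 and $p_0=1$ give $p_n\asymp D/(D+n)$ for all $n\ge0$. By (1),

$$\mathbb E\,C_T\asymp\sum_{n=0}^{T-1}\frac{D}{D+n}\asymp\int_0^T\frac{D\,dx}{D+x}=D\log(1+T/D).$$

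If $T\ge d^2$, then $T^{1/4}\le1+T/D\le T$, so $\mathbb E\,C_T\asymp D\log T$.

For general $\Sigma$ of rank $r$, write $\Sigma=BB^{\mathsf T}$, where $B$ is a $d\times r$ matrix of rank $r$. Then $X_t=BX_t'$, where the $X_t'$ are independent standard Gaussians in $\mathbb R^r$, and $h_w(X_t)=h_{B^{\mathsf T}w}(X_t')$ for every $w$. The map $B^{\mathsf T}$ is onto $\mathbb R^r$, and $B^{\mathsf T}w^*\ne0$. So $A_{CAL}$ behaves exactly as it does in the standard $r$-dimensional problem, except that for $r<d$ the class also contains the constant hypothesis $h_0$.

This hypothesis can cause an additional request only on a negative instance, and the first such instance eliminates it. The cost therefore changes by at most $1$. Since $C_T\ge1$, its order is unaffected. □

## REFERENCES

[1] F. Baccelli and E. O'Reilly. 2018. The stochastic geometry of unconstrained one-bit data compression. arXiv:1810.06095.

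[2] M.-F. Balcan and P. M. Long. 2013. Active and passive learning of linear separators under log-concave distributions. In *Proc. 26th Conference on Learning Theory*. 288–316.

[3] S. Banerjee, J. Y. Halpern, and S. Peters. 2021. Low-regret selective sampling. Manuscript.

[4] I. Bárány, D. Hug, M. Reitzner, and R. Schneider. 2017. Random points in halfspheres. *Random Structures & Algorithms* 50, 1, 3–22.

[5] S. Chevet. 1976. Processus Gaussiens et volumes mixtes. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 36, 47–65.

[6] D. Cohn, L. Atlas, and R. Ladner. 1994. Improving generalization with active learning. *Machine Learning* 15, 2, 201–221.

[7] S. Hanneke. 2007. A bound on the label complexity of agnostic active learning. In *Proc. 24th International Conference on Machine Learning*. 353–360.

[8] Z. Kabluchko. 2020. Expected f-vector of the Poisson zero polytope and random convex hulls in the half-sphere. *Mathematika* 66, 4, 1028–1053.

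[9] Z. Kabluchko. 2021. Face numbers of high-dimensional Poisson zero cells. arXiv:2110.08201.

[10] N. Littlestone and M. Warmuth. 1986. Relating data compression and learnability. Manuscript.

[11] P. M. Long. 1995. On the sample complexity of PAC learning half-spaces against the uniform distribution. *IEEE Transactions on Neural Networks* 6, 6, 1556–1559.

[12] P. M. Long. 2003. An upper bound on the sample complexity of PAC-learning halfspaces with respect to the uniform distribution. *Information Processing Letters* 87, 5, 229–234.

[13] M. Lotz, M. B. McCoy, I. Nourdin, G. Peccati, and J. A. Tropp. 2018. Concentration of the intrinsic volumes of a convex body. arXiv:1810.12412.

[14] P. McMullen. 1991. Inequalities between intrinsic volumes. *Monatshefte für Mathematik* 111, 47–53.

[15] Y. Wiener, S. Hanneke, and R. El-Yaniv. 2014. A compression technique for analyzing disagreement-based active learning. arXiv:1404.1504.
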